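# Self-Correcting Representations for Every Finite Deterministic Environment with Undoable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function that decreases with the distance to the demonstrations can steer an imitator back after a mistake, provided that the distance is compatible with the dynamics. Luo, Xu and Ma (2020) assumed this compatibility and suggested obtaining it from a state representation. We prove that such a representation exists.

Every connected deterministic environment with $N$ states, in which each transition can be undone in $\ell$ steps, has an encoder of dimension $\mathrm{poly}(\ell,\log N)$ and one perturbation covariance per state that make conservative extrapolation self-correcting for every set of demonstrations. Given an accurate value function and latent model, the one-step greedy policy reaches the goal within a constant factor of the demonstration horizon, even if an adversary replaces a $1/\mathrm{poly}(\ell,\log N)$ fraction of its actions. The representation is computed from the transition graph, without knowledge of the task.

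Polynomial dependence on $\ell$ and $\log N$ is necessary. So is letting the covariance depend on the state: with a shared covariance, the correction margin on a cycle is $O(N^{-1/2})$ in every dimension.

## 1 Introduction

A policy cloned from demonstrations has never seen the states that its own mistakes lead to, so its errors can compound (Ross & Bagnell, 2010). Value Iteration with Negative Sampling (VINS; Luo, Xu & Ma, 2020) addresses this without further help from the expert. It perturbs demonstration states with Gaussian noise, lowers the value of each perturbed state in proportion to its displacement, and acts greedily through a dynamics model.

The guarantee for VINS rests on a geometric assumption: near the demonstrations, some action must reduce the distance to them. This can fail for pixel observations, behind an obstacle, or for a vehicle that cannot move sideways. Luo et al. conclude by proposing that negative sampling be done in a representation space. They leave open whether a suitable space exists.

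Such a space must meet three requirements at once. The distance to any state must have no spurious local minima. One wrong action must increase it by little more than one good action decreases it, since new mistakes occur while old ones are being corrected. Finally, the dimension must be small, although the number of states $N$ is typically exponential in the number of degrees of freedom.

We show that these requirements can be met in every finite deterministic environment whose actions can be undone quickly. One change to VINS is needed: the Gaussian perturbation at each state is narrowed along a single direction, which depends on that state.

Our contributions are as follows.

1. We construct a task-independent representation whose dimension and inverse margin are $\mathrm{poly}(\ell,\log N)$, where $\ell$ is the time needed to undo an action (Theorem 4.3).
2. We show that conservative extrapolation in this space withstands adversarial mistakes at a rate that does not depend on the horizon or on the expert (Theorem 4.5). A related bound holds for the population minimizer of the negative sampling loss (Proposition 4.6).
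3. We show that the state-dependent covariance, the dependence on $\ell$, and the dependence on $\log N$ cannot be removed (Theorem 6.1).

These results concern what a representation can express. The construction reads the whole transition graph, and its polynomials have large degree. We do not claim that it can be learned from demonstrations.

## 2 Related Work

**Imitation learning.** DAgger (Ross et al., 2011) and DART (Laskey et al., 2017) obtain corrections from the expert. In continuous control, clean demonstrations can lead to exponentially compounding errors (Simchowitz et al., 2025). Action chunking and noise injection prevent this under stability assumptions (Zhang et al., 2025). The closest result to ours is Theorem 4.4 of Luo et al., which assumes local correctability and Lipschitz continuity in a given norm. We construct a geometry with the analogous properties.

**Planning with latent distances.** Goal-reaching policies are often derived from learned inner products (Eysenbach et al., 2022), quasimetrics (Wang et al., 2023) or Hilbert distances (Park et al., 2024). You et al. (2026) observe that latent Euclidean costs trap planners in spurious basins. Sommer and Schilling (2026) prove that accurate prediction does not determine the latent Euclidean geometry. Navigation functions (Rimon & Koditschek, 1992) avoid local minima for a given goal in special domains.

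**Embeddings and routing.** Bourgain's embedding (1985) approximates distances but does not exclude local minima. Greedy embeddings exclude them (Papadimitriou & Ratajczak, 2005; Maymounkov, 2006). Flury, Pemmaraju and Wattenhofer (2009) obtain greedy paths of stretch $O(\log N)$ in $O(\log^2N)$ dimensions under a non-Euclidean distance function, and Caragiannis and Kalaitzis (2012) give lower bounds. These guarantees are for undirected graphs and error-free execution.

Rozhoň et al. (2023) compute approximate distances that are both smooth and free of local minima, one source at a time. We need both properties for all targets in one low-dimensional space. Our main imported tool is the tree behind the universal Steiner tree theorem of Busch et al. (2012, 2023).

## 3 Problem Setup and Challenges

Let $\mathcal S$ be a set of $N\ge4$ states with deterministic dynamics $M^\star$. Write $s\to s'$ if $s'=M^\star(s,a)$ for some action $a$. Let $d(s,u)$ be the least number of steps from $s$ to $u$. Let $G$ be the transition graph with directions ignored, and let $\bar d\le d$ be its distance. We assume that $G$ is connected. Throughout, $\|\cdot\|$ is the Euclidean norm.

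A task has a goal set $\mathcal G$, and an episode stops on reaching it. We are given one or more trajectories of length at most $T$ that end in $\mathcal G$. The expert that produced them is arbitrary. Let $\mathcal U$ be the set of their states.

For $u\in\mathcal U$, let $-V^{\rm e}(u)$ be the least number of remaining steps over all occurrences of $u$. Then $-T\le V^{\rm e}\le0$. Each $u\in\mathcal U\setminus\mathcal G$ has a demonstrated successor $u^+$ with $V^{\rm e}(u^+)\ge V^{\rm e}(u)+1$.

A *mistake* is a step at which an adversary, who sees the whole history, replaces the policy's action by any other action. All other steps are *correct*.

**Short recovery paths are not enough.** Suppose that a policy recovers from distance $r$ in $\sigma r$ steps. A mistake partway through may leave it at distance of order $\sigma r$, and a second mistake at distance of order $\sigma^2r$. A stretch bound therefore does not prevent compounding. We need a potential that changes little across every transition.

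**Approximate distances are not enough.** A random projection changes a distance $r$ by a small fraction of $r$. When $r$ is large, this exceeds the progress made in one step and can create local minima. We will instead preserve the *differences* of a potential across transitions.

## 4 Theoretical guarantees

Our only assumption on the dynamics involves no coordinates.

**Assumption 4.1 (Undoable actions).** For some integer $\ell\ge1$, every transition $s\to s'$ satisfies $d(s',s)\le\ell$.

Reversible environments have $\ell=1$.

A *representation* consists of an encoder $\phi:\mathcal S\to\mathbb R^D$ and a positive definite matrix $\Sigma_u$ for each state $u$. Negative samples around $u$ are Gaussian with covariance proportional to $\Sigma_u$. Their displacement is measured by $\|z\|_u=(z^\top\Sigma_u^{-1}z)^{1/2}$.

**Definition 4.2.** A representation is *$L$-self-correcting* if:

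1. $\|\phi(s')-\phi(s)\|\le L$ whenever $s\to s'$.
2. $I\preceq\Sigma_u\preceq L^2I$ for every $u$.
3. For all $s\ne u$, there is a transition $s\to s'$ with
$$\|\phi(s')-\phi(u)\|_u\le\|\phi(s)-\phi(u)\|_u-1 .$$

We call $1/L$ the *margin*. It compares the progress that is always available with the largest latent step. Iterating property 3 leads from $s$ to $u$, and property 2 gives $\|z\|_u\le\|z\|$. Hence
$$d(s,u)\le\|\phi(s)-\phi(u)\|_u\le L\,d(s,u).\tag{4.1}$$

**Theorem 4.3 (Main theorem).** Under Assumption 4.1, there is an $L$-self-correcting representation with
$$D,\ L\ \le\ (\ell\log_2 N)^{c},$$
where $c$ is an absolute constant. Each $\Sigma_u^{-1}$ is a multiple of the identity plus a rank-one matrix. The representation can be computed from the transition graph in randomized polynomial time.

The proof is in Section 5. The same representation serves every task through the following policy.

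> **Algorithm 1: Conservative extrapolation in representation space**
>
> For a slope $\lambda\ge1$, define
> $$V(z)=\max_{u\in\mathcal U}\big\{V^{\rm e}(u)-\lambda\|z-\phi(u)\|_u\big\}.$$
> Given an approximation $\hat V$ of $V$ and a latent model $M$, play
> $$\pi(s)\in\arg\max_a\hat V(M(s,a)).$$

The function $V$ is the upper envelope of the negative sampling targets. Luo et al. use the target of the nearest demonstration state instead.

**Assumption 4.4 (Errors in the value and the model).** We have $|\hat V-V|\le\delta_V$ and $\|M(s,a)-\phi(M^\star(s,a))\|\le\delta_M$ everywhere, with $\delta:=\delta_V+\lambda\delta_M\le1/4$.

Call $V^{\rm e}$ *$L_V$-Lipschitz*, for $L_V\ge1$, if $|V^{\rm e}(u)-V^{\rm e}(u')|\le L_V\bar d(u,u')$ on $\mathcal U$. Shortest-path demonstrations satisfy this with $L_V=\ell$.

**Theorem 4.5.** Run Algorithm 1 with an $L$-self-correcting representation, under Assumption 4.4.

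1. Start from any state $s_0$. If the episode lasts at least $t$ steps and $m$ of the first $t$ steps are mistakes, then
$$t\le m+\frac{T+\lambda L\,(d(s_0,\mathcal U)+m)}{1-2\delta}.$$
If each step is a mistake with conditional probability at most $p$, the expected time to reach the goal is at most
$$\frac{T+\lambda L\,d(s_0,\mathcal U)}{1-2\delta-2\lambda Lp},$$
provided that the denominator is positive.

2. Suppose also that $s_0\in\mathcal U$, that $V^{\rm e}$ is $L_V$-Lipschitz, and that $\lambda\ge2L_V$. Then correct steps never leave $\mathcal U$. After $m$ mistakes and $n$ correct steps since the last visit to $\mathcal U$, the current state $s$ satisfies
$$d(s,\mathcal U)\le3Lm-n/2.$$

For example, take $\lambda=1$ and $s_0\in\mathcal U$. The first bound gives $t\le2T+3Lm$. An adversary that corrupts at most a $1/(6L)$ fraction of the steps, in any pattern, cannot delay success beyond $4T$ steps. By comparison, a policy that never recovers needs a mistake probability of order $1/T$ to succeed with constant probability.

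The least-squares loss of VINS also yields self-correction. Draw $u$ uniformly from $\mathcal U$ and then $z\sim\mathcal N(\phi(u),\nu^2\Sigma_u)$. Let $W$ be the continuous function minimizing
$$\mathbb E\big(V^{\rm e}(u)-\lambda\|z-\phi(u)\|_u-W(z)\big)^2 .$$

**Proposition 4.6.** Take an $L$-self-correcting representation and an $L_V$-Lipschitz $V^{\rm e}$. Let $\lambda\ge16T$, $\nu\le\frac1{16}(2\ln(NL^D))^{-1/2}$ and $\delta_M\le1/8$. Consider the policy that plays the demonstrated action $u\to u^+$ on $\mathcal U$ and maximizes $W(M(s,a))$ elsewhere. From $s_0\in\mathcal U$, an episode with $m$ mistakes lasts at most $T+(1+L_V)(2L+1)m$ steps.

Theorem 4.5 and Proposition 4.6 are proved in Appendix A.

## 5 Main Approach

We prove Theorem 4.3 by building potentials along a tree, making them Lipschitz, and compressing their differences. We use two published results.

**Fact A (Busch et al.).** There is an integer $\kappa\le(\log_2 N)^{O(1)}$ such that every connected undirected graph on $N$ vertices has a spanning tree $\mathcal T$ with the following property. For each $r\ge1$, the vertices can be partitioned into connected parts so that:

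- any two vertices of a part are at distance at most $\kappa r$ in $\mathcal T$;
- every ball of radius $r$ in the graph meets at most $\kappa$ parts.

The tree and partitions can be found in randomized polynomial time.

This combines the polylogarithmic partition hierarchy of Busch et al. (2023, Theorem 6.1) with the hierarchy-respecting tree of Busch et al. (2012, Lemma 8 of the full version). For a given $r$, use the first level whose ball radius is at least $r$, or the top level if there is none.

**Fact B (Johnson & Lindenstrauss, 1984).** For any $n$ vectors and $\xi\in(0,1)$, there is a linear map $\Pi$ into $O(\xi^{-2}\log n)$ dimensions such that $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\xi\|x\|\|y\|$ for all $x,y$ among them. A random map works with high probability.

### 5.1 Potentials along a tree

The edges of $\mathcal T$ need not be transitions in both directions. We therefore follow the tree through small overlapping regions.

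**Cells.** Apply Fact A to $G$ and root the resulting tree $\mathcal T$. Then apply Fact A to the graph $\mathcal T$ itself, with $r=\ell\kappa$. This partitions $\mathcal T$ into subtrees of diameter at most $\ell\kappa^2$, which we call *cells*.

A ball of radius $\ell$ in $G$ is covered by $\kappa$ sets of $\mathcal T$-diameter at most $\ell\kappa$. It therefore meets at most $\kappa^2$ cells.

Let $C(u)$ be the cell containing $u$, and let $o_C$ be the vertex of $C$ nearest the root. Contracting the cells gives a rooted *cell tree*. Let $n_C(u)$ be the distance from $C$ to $C(u)$ in that tree.

**Regions.** For each edge of $\mathcal T$ whose upper endpoint lies in $C$, fix a directed path of length at most $\ell$ in each direction between its endpoints. These exist by Assumption 4.1. Let $R_C$ consist of $C$ and the vertices of these paths. Then:

- $R_C$ contains $o_{C'}$ for every child cell $C'$.
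- Every state lies in at most $\kappa^2$ regions, because $R_C$ is within $\bar d$-distance $\ell$ of $C$.
- Inside $R_C$, any state can reach any other in at most $\ell(\ell\kappa^2+4)\le\Lambda:=5\ell^2\kappa^2$ steps.

For $y\in R_C$, let $f_C(y)$ and $g_C(y)$ be the directed distances inside $R_C$ from $y$ to $o_C$ and from $o_C$ to $y$, respectively.

**The lifted tree.** A *node* is a pair $x=(y,C)$ with $y\in R_C$. We say that it lies over $y$. Join the nodes of each $C$ by a directed shortest-path tree of $R_C$ out of $(o_C,C)$. For each child cell $C'$ of $C$, make $(o_{C'},C')$ a child of $(o_{C'},C)$. This gives a rooted tree $\hat{\mathcal T}$.

Write $\hat u=(u,C(u))$, and count each node as its own ancestor. For a node $x=(y,C)$, define
$$w_x(u)=2\Lambda\,n_C(u)+\begin{cases}-g_C(y)&\text{if $x$ is an ancestor of $\hat u$},\\ \phantom{-}f_C(y)&\text{otherwise.}\end{cases}\tag{5.1}$$
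The second term has absolute value at most $\Lambda$.

**Lemma 5.1.** For every node $x=(y,C)\ne\hat u$, there is a node $x'$ with $w_{x'}(u)\le w_x(u)-1$ that lies over $y$ or over a successor of $y$.

*Proof.* Suppose that $x$ is an ancestor of $\hat u$, and let $x'$ be its child towards $\hat u$. If $x'$ belongs to $C$, then $g_C$ rises by one. Otherwise $x'$ is the root node of a child cell and lies over $y$. In that case the first term of (5.1) falls by $2\Lambda$ and the second rises by at most $\Lambda$.

Suppose that $x$ is not an ancestor and $y\ne o_C$. Take one step towards $o_C$ inside $R_C$. The second term becomes either $f_C(y)-1$ or a nonpositive number, so it falls by at least one.

Finally, suppose that $x=(o_C,C)$ is not an ancestor. Then $C(u)$ is not in the subtree of $C$. So $C$ has a parent $C'$, and $n_{C'}(u)=n_C(u)-1$. Taking $x'=(o_C,C')$ lowers the value by at least $\Lambda$. ∎

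### 5.2 Making the potentials Lipschitz

The values $w_x(u)$ may differ greatly between nodes over adjacent states. We smooth them by taking a lower envelope of cones, as in McShane's (1934) extension. Coarser cones receive slightly smaller slopes. This will ensure that only a few cones matter at each state, whatever the target.

Let $J=\lceil\log_2N\rceil$. For $0\le i\le J$, let $\mathcal P_i$ be the partition of $G$ given by Fact A for $r=2^i$. For each $P\in\mathcal P_i$, fix $y_P\in P$ and set
$$w_P(u)=2\Lambda\,n_{C(y_P)}(u)+3\Lambda\kappa2^i.$$
Parts at different levels are treated as distinct. Contracting cells does not increase tree distances, so every $y\in P$ satisfies
$$2\Lambda\,n_{C(y)}(u)+\Lambda\ \le\ w_P(u)\ \le\ 2\Lambda\,n_{C(y)}(u)+5\Lambda\kappa2^i.\tag{5.2}$$

Put $\lambda_i=10\Lambda\kappa(J+1-i)$ and $\lambda_*=3\Lambda\lambda_0$. Define
$$\rho(s,u)=\min\Big\{\min_{x=(y,C)}\big[\lambda_*d(s,y)+w_x(u)\big],\ \min_{i,\ P\in\mathcal P_i}\big[\lambda_id(s,P)+w_P(u)\big]\Big\}.\tag{5.3}$$

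**Lemma 5.2.** The function $\rho$ has the following properties.

(a) If $s\to s'$, then $|\rho(s',u)-\rho(s,u)|\le\ell\lambda_*$.

(b) If $s\ne u$, some transition $s\to s'$ has $\rho(s',u)\le\rho(s,u)-1$.

(c) For each $s$, there is a set $A(s)$ of at most $q:=\kappa^2+\kappa(J+1)$ terms of (5.3) that contains a minimizer for every $u$.

*Proof.* (a) By Assumption 4.1, a transition changes the directed distance to any set by at most $\ell$. All slopes are at most $\lambda_*$.

(b) Take a minimizing term. If its distance is positive, step along a shortest path. The term falls by its slope, which is at least one.

If the term is a part $P$ containing $s$, then by (5.2) the node $(s,C(s))$ is also a minimizer. It remains to treat a minimizing node $x$ over $s$. Here $x\ne\hat u$, so Lemma 5.1 gives a node $x'$ whose value is smaller by at least one. By minimality, $x'$ does not lie over $s$. It therefore lies over a successor $s'$, and $\rho(s',u)\le w_{x'}(u)\le\rho(s,u)-1$.

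(c) Let $A(s)$ consist of the nodes over $s$ and the parts $P\in\mathcal P_i$ with $d(s,P)\le2^i$. Since $\bar d\le d$, we have $|A(s)|\le q$. All parts at level $J$ belong to $A(s)$. It suffices to show that every term outside $A(s)$ is at least as large, for all $u$, as a term one level up.

Consider a node $x=(y,C)$ with $t=d(s,y)\ge1$. Let $P\in\mathcal P_0$ contain $o_C$. Then $d(s,P)\le t+\Lambda$, and (5.1) and (5.2) give
$$\lambda_0d(s,P)+w_P(u)\le\lambda_0(t+\Lambda)+w_x(u)+6\Lambda\kappa\le\lambda_*t+w_x(u).$$

Next consider $P\in\mathcal P_i$ with $t=d(s,P)>2^i$. Let $y\in P$ attain this distance, and let $P'\in\mathcal P_{i+1}$ contain $y$. Then (5.2) gives
$$\lambda_{i+1}d(s,P')+w_{P'}(u)\le(\lambda_i-10\Lambda\kappa)t+w_P(u)+10\Lambda\kappa2^i\le\lambda_it+w_P(u).\qquad∎$$

### 5.3 The effect of a transition has small variation over targets

List the states as $u_1,\dots,u_N$, in the order in which the nodes $\hat u$ appear in a depth-first traversal of $\hat{\mathcal T}$. For $h:\mathcal S\to\mathbb R$, set $h(u_0)=0$ and
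$$\mathrm{TV}(h)=\sum_{j=1}^N|h(u_j)-h(u_{j-1})|.$$

**Lemma 5.3.** For every transition $s\to s'$, the function $h=\rho(s',\cdot)-\rho(s,\cdot)$ satisfies $\mathrm{TV}(h)\le B:=25q^2\ell\lambda_*$.

*Proof.* Call a set of states *simple* if it has the form $\{u:x\text{ is an ancestor of }\hat u\}$ for a node $x$, or is the complement of such a set. The indicator of a simple set changes at most twice along the list.

Fix cells $C$ and $C'$. The difference $n_C(u)-n_{C'}(u)$ depends only on the projection of $C(u)$ onto the path from $C$ to $C'$ in the cell tree, and it is monotone along that path. Each of its sublevel sets is therefore empty, all of $\mathcal S$, or one side of an edge of the cell tree. All of these sets are simple.

Each function $w_x$ or $w_P$ equals some $2\Lambda n_C$ plus a function that is constant on a simple set and on its complement. For two such functions $w,w'$ and any real $t$, the set $\{w-w'\le t\}$ is thus a Boolean combination of at most six simple sets. Two of them determine the constants, and four are sublevel sets of $n_C-n_{C'}$.

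By Lemma 5.2(c), there are constants $t_{ab}$ such that
$$\{h\le t\}=\bigcup_{a\in A(s')}\ \bigcap_{b\in A(s)}\{w_a-w_b\le t_{ab}\}.$$
The indicator of $\{h\le t\}$ therefore changes at most $12q^2$ times along the list. By Lemma 5.2(a), $|h|\le\ell\lambda_*$. Integrating the number of changes over $t\in[-\ell\lambda_*,\ell\lambda_*]$ gives
$$\sum_{j\ge2}|h(u_j)-h(u_{j-1})|\le24q^2\ell\lambda_*.$$
The term $j=1$ adds at most $\ell\lambda_*$. ∎

### 5.4 Proof of Theorem 4.3

**Linear features.** We use the dyadic factorization of prefix sums, familiar from private counting (Dwork et al., 2010; Chan et al., 2011). Let $k=J+1$. For each dyadic interval $E\subseteq\{1,\dots,2^J\}$, put
$$(Fh)_E=\sum_{j\in E,\ j\le N}\big(h(u_j)-h(u_{j-1})\big).$$
The map $F$ is linear. Each index lies in $k$ intervals, so the triangle inequality gives $\|Fh\|\le\sqrt k\,\mathrm{TV}(h)$.

Let $\psi_0(u_j)$ be the indicator vector of at most $k$ dyadic intervals that partition $\{1,\dots,j\}$. Then $\langle\psi_0(u),Fh\rangle=h(u)$. Setting $\phi_0(s)=F\rho(s,\cdot)$ and using Lemma 5.3, we obtain
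$$\langle\psi_0(u),\phi_0(s)\rangle=\rho(s,u),\qquad\|\psi_0(u)\|\le\sqrt k,\qquad\|\phi_0(s')-\phi_0(s)\|\le B\sqrt k\quad\text{for }s\to s'.$$

**Dimension reduction.** Apply Fact B with $\xi=1/(2Bk)$ to the vectors $\psi_0(u)$ and the differences $\phi_0(s')-\phi_0(s)$ over all transitions. This gives $D=O(B^2k^3)$.

Put $\phi_1=\Pi\phi_0$ and $\psi=\Pi\psi_0$. Then $\|\psi(u)\|\le2\sqrt k$, and each transition moves $\phi_1$ by at most $2B\sqrt k$. Define
$$a(s,u)=\langle\psi(u),\phi_1(s)-\phi_1(u)\rangle.$$
Across any transition, the changes in $a(\cdot,u)$ and $\rho(\cdot,u)$ differ by at most $1/2$. By Lemma 5.2(b), every $s\ne u$ has a successor at which $a(\cdot,u)$ is smaller by at least $1/2$.

A sequence of such steps cannot repeat a state, so it ends at $u$, where $a(u,u)=0$. Hence
$$a(s,u)\ge\tfrac12d(s,u),\qquad\|\phi_1(s)-\phi_1(u)\|\le4B\sqrt k\;a(s,u).\tag{5.4}$$

**Covariances.** Let $\varepsilon=1/(16B\sqrt k)$ and $|z|_u^2=\langle\psi(u),z\rangle^2+\varepsilon^2\|z\|^2$. Fix $s\ne u$ and the successor $s'$ just described. Write $a=a(s,u)$ and $b=\varepsilon\|\phi_1(s)-\phi_1(u)\|$, and define $a',b'$ likewise for $s'$. Then
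$$a'\le a-\tfrac12,\qquad b'\le b+\tfrac18,\qquad0\le b'\le a'/4,$$
where the last inequality comes from (5.4).

Let $(\alpha,\beta)$ be the unit vector in the direction of $(a',b')$, or $(1,0)$ if that vector is zero. Then $\alpha\ge4/\sqrt{17}$ and $0\le\beta\le1/4$. Therefore
$$|\phi_1(s)-\phi_1(u)|_u\ \ge\ \alpha a+\beta b\ \ge\ \alpha a'+\beta b'+\frac\alpha2-\frac\beta8\ \ge\ |\phi_1(s')-\phi_1(u)|_u+\frac13 .$$

Finally, set
$$\phi=9\sqrt k\,\phi_1,\qquad\Sigma_u^{-1}=\frac{\psi(u)\psi(u)^\top+\varepsilon^2I}{9k},\qquad L=48Bk.$$
Each transition moves $\phi$ by at most $18Bk\le L$, which is property 1 of Definition 4.2. The eigenvalues of $\Sigma_u^{-1}$ lie in $[L^{-2},1]$, which is property 2. Property 3 follows because $\|\phi(s)-\phi(u)\|_u=3\,|\phi_1(s)-\phi_1(u)|_u$.

All the parameters are polynomial in $\ell$, $\kappa$ and $\log N$, and every step takes randomized polynomial time. ∎

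## 6 Lower Bounds

We now ask which features of Theorem 4.3 could be dropped. The proofs are in Appendix B.

**Theorem 6.1.** The following hold for $L$-self-correcting representations of dimension $D$.

1. *Shared covariance.* On the reversible cycle with $N$ states, if all the $\Sigma_u$ are equal, then $L\ge\sqrt{(N-2)/2}$, whatever the dimension.
2. *Undoing actions.* In any environment with such a representation, every transition can be undone in at most $L$ steps. On the directed cycle with $\ell+1$ states, $D(D+3)/2\ge\ell$.
3. *Number of states.* There is an absolute constant $c_0$ with the following property. If $g\ge3$ is an integer and $N^{1/g}>c_0D^2\log N$, then some reversible environment with $N$ states requires $L\ge g$. In particular, polylogarithmic dimension forces $L=\Omega(\log N/\log\log N)$ in the worst case.

Parts 2 and 3, together with Theorem 4.3, determine the worst-case value of $\max(D,L)$ up to a polynomial.

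Part 1 shows that no encoder gives the usual shared Gaussian perturbation an inverse-polylogarithmic margin. It concerns the margin, and hence the accuracy required of the model. With an exact model, the standard embedding of a cycle in the plane still gives correct greedy actions.

## 7 Conclusion

In a finite deterministic environment whose actions can be undone quickly, the geometry that VINS needs can always be supplied by a low-dimensional, task-independent representation. The resulting policy withstands persistent adversarial mistakes. An inverse-polylogarithmic margin requires the negative sampling covariance to depend on the state, and a rank-one dependence is enough.

Two questions remain open. One is to close the gap between our large exponents and the lower bounds. The other is to find conditions under which such a representation can be learned without enumerating the states.

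## A Missing Proofs in Section 4

**Proof of Theorem 4.5.** Write $v(s)=V(\phi(s))$. Then $v\le0$, and (4.1) gives $v(s_0)\ge-T-\lambda L\,d(s_0,\mathcal U)$.

The function $V$ is $\lambda$-Lipschitz. So any transition changes $v$ by at most $\lambda L$, and a correct step reaches a successor whose value is within $2\delta$ of the best.

Let $s\notin\mathcal G$, and let $u$ attain the maximum defining $v(s)$. If $u\ne s$, property 3 gives a successor with value at least $v(s)+\lambda$. If $u=s$, then $v(s^+)\ge V^{\rm e}(s^+)\ge v(s)+1$. Thus every correct step gains at least $1-2\delta$. A correct step from outside $\mathcal U$ gains at least $\lambda-2\delta$.

*Part 1.* Summing over $t$ steps gives
$$(1-2\delta)(t-m)-\lambda Lm\le-v(s_0),$$
which is the first bound.

With random mistakes, the conditional expected gain per step is at least
$$(1-p)(1-2\delta)-p\lambda L\ \ge\ \mu:=1-2\delta-2\lambda Lp.$$
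If $\tau$ is the time at which the goal is reached, then $\mu\,\mathbb E\min(\tau,t)\le-v(s_0)$ for every $t$. Letting $t\to\infty$ gives the second bound.

*Part 2.* Define
$$\bar v(s)=\max_{u\in\mathcal U}\{V^{\rm e}(u)-L_V\bar d(s,u)\}.$$
This function equals $V^{\rm e}$ on $\mathcal U$ and changes by at most $L_V$ per transition. Let $\Gamma=\bar v-v$. Applying (4.1) to the maximizer in $v(s)$ gives
$$\Gamma(s)\ge(\lambda-L_V)\,d(s,\mathcal U)\ge\tfrac\lambda2\,d(s,\mathcal U).\tag{A.1}$$
On $\mathcal U$ we have $v\ge V^{\rm e}$, so $\Gamma=0$ there. There are three kinds of step.

- A correct step from $\mathcal U$ ends with $\Gamma\le L_V-\frac12<\frac\lambda2$. By (A.1), it stays in $\mathcal U$.
- A correct step from outside $\mathcal U$ lowers $\Gamma$ by at least $\lambda-\frac12-L_V\ge\frac\lambda4$.
- A mistake raises $\Gamma$ by at most $\lambda L+L_V\le\frac32\lambda L$.

Summing from the last visit to $\mathcal U$ and applying (A.1) proves the claim. ∎

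**Proof of Proposition 4.6.** Fix $z$. Write $a_u=\|z-\phi(u)\|_u$ and $\Delta(z)=\min_{u\in\mathcal U}a_u$. The minimizer is the conditional mean
$$W(z)=\sum_u\omega_u\,(V^{\rm e}(u)-\lambda a_u),\qquad\omega_u\propto\gamma_u\,e^{-a_u^2/2\nu^2},$$
where $\gamma$ is the probability vector proportional to $(\det\Sigma_u)^{-1/2}$. By property 2, $\gamma_u\ge1/(NL^D)$. Moreover,
$$\sum_u\omega_u\frac{a_u^2}{2\nu^2}+\mathrm{KL}(\omega\,\|\,\gamma)=-\ln\sum_u\gamma_ue^{-a_u^2/2\nu^2}\le\frac{\Delta(z)^2}{2\nu^2}+\ln(NL^D).$$
By Jensen's inequality and the choice of $\nu$, the mean $\sum_u\omega_ua_u$ lies in $[\Delta(z),\Delta(z)+\frac1{16}]$. Since $\lambda\ge16T$, it follows that $|W/\lambda+\Delta|\le\frac18$ everywhere.

The function $\Delta$ is 1-Lipschitz and $\delta_M\le\frac18$. A correct step from outside $\mathcal U$ therefore minimizes $\Delta\circ\phi$ over successors up to $\frac12$. By property 3, it lowers $\Delta\circ\phi$ by at least $\frac12$. A mistake raises $\Delta\circ\phi$ by at most $L$, and a replayed step keeps it at zero. So at most $2Lm$ correct steps are taken from outside $\mathcal U$.

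The function $\bar v$ from the previous proof starts at $-T$ or above and never exceeds zero. It rises by at least one on a replayed step and falls by at most $L_V$ on any other step. Hence at most $T+L_V(2L+1)m$ steps are replayed. Adding the three kinds of step gives the bound. ∎

## B Missing Proofs in Section 6

**Part 1.** Let $\Sigma$ be the common covariance. Put $\chi=\Sigma^{-1/2}\phi$ and $f(s,u)=\|\chi(s)-\chi(u)\|$. Each edge of the cycle moves $\chi$ by at most $L$.

For each target $u$, let every $s\ne u$ point to a neighbor given by property 3. The pointers form a spanning tree, so they omit exactly one edge of the cycle. There are $N$ targets and $N$ edges, so some edge $\{a,b\}$ is omitted for at most one target.

List the vertices as $y_0=a,\dots,y_{N-1}=b$ along the path that avoids this edge. Put $H_j=f(a,y_j)^2-f(b,y_j)^2$. Then
$$|H_{j+1}-H_j|=2\,\big|\langle\chi(a)-\chi(b),\ \chi(y_{j+1})-\chi(y_j)\rangle\big|\le2L^2.\tag{B.1}$$

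Suppose that $b$ points to $a$ for the target $y_j$. The route from $a$ then has $j$ edges, so $f(a,y_j)\ge j$. Also $f(b,y_j)\ge f(a,y_j)+1$. This gives
$$H_j\le-(2j+1).\tag{B.2}$$
If instead $a$ points to $b$, the same argument gives
$$H_j\ge2(N-1-j)+1.\tag{B.3}$$

By (4.1), the index $0$ satisfies (B.2) and the index $N-1$ satisfies (B.3). At most one index satisfies neither. So there are indices $i<j\le i+2$ such that $i$ satisfies (B.2) and $j$ satisfies (B.3). By (B.1),
$$4L^2\ge H_j-H_i\ge2N-4.\qquad∎$$

**Part 2.** If $u\to s$, then (4.1) and properties 1 and 2 give $d(s,u)\le\|\phi(s)-\phi(u)\|_u\le L$.

On the directed cycle $s\to s+1$ with $\ell+1$ states, define the matrix
$$Q(s,u)=\|\phi(s)-\phi(u)\|_u^2-\|\phi(s+1)-\phi(u)\|_u^2.$$
Its off-diagonal entries are positive by property 3, and its columns sum to zero. Deleting one row and the matching column leaves a matrix that is strictly diagonally dominant by columns. Hence $\operatorname{rank}Q\ge\ell$.

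On the other hand, every column of $Q$ is a linear combination of the vectors $\big(e(\phi(s))-e(\phi(s+1))\big)_s$, where $e$ ranges over the monomials of degree one or two in $D$ variables. There are $D(D+3)/2$ such monomials. ∎

**Part 3.** We follow the counting argument for embedding lower bounds in Matoušek (2002, Section 15.3). It uses two facts from Sections 15.3 and 6.2 of that book.

- There is a graph on $N$ vertices with at least $N^{1+1/g}/9$ edges and no cycle of length at most $g$.
- For $m\ge n\ge2$, any $m$ polynomials of degree at most three in $n$ variables have at most $(150m/n)^n$ sign patterns.

Take such a graph, make it connected by adding bridges, and let $m\le N^2$ be its number of edges. At least $2^{m-N}$ of its subgraphs contain a fixed spanning tree. Each of them is a connected reversible environment.

Suppose that each has a representation of dimension $D$ with $L<g$. Consider an edge $\{s,u\}$ of the original graph. If it is present in the subgraph, then $\|\phi(s)-\phi(u)\|_u\le L<g$. If it is absent, then $d(s,u)\ge g$, and (4.1) gives $\|\phi(s)-\phi(u)\|_u\ge g$.

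The subgraph is therefore determined by the signs of the $m$ expressions $\|\phi(s)-\phi(u)\|_u^2-g^2$. These are cubic polynomials in the $n\le2ND^2$ entries of the vectors $\phi(s)$ and the matrices $\Sigma_u^{-1}$. They have at most $(150N^2)^n$ sign patterns, a bound that holds trivially when $m<n$. Hence
$$m-N\le2ND^2\log_2(150N^2).$$
This implies $N^{1/g}\le c_0D^2\log N$ for an absolute constant $c_0$, contradicting the hypothesis. ∎
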